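\documentclass[10pt, letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{geometry}
\usepackage{bm}

\newcommand\keyword[1]{\textit{\textbf{Keywords---}}\textbf{#1}}
\newcommand\stmt[1]{\par\medskip\noindent\textbf{#1.}}
\newcommand\pf{\par\smallskip proof.\ }
\newcommand\done{\hfill$\Box$\par\medskip}
\newcommand\upc[1]{\textsuperscript{\cite{#1}}}
\DeclareMathOperator{\rank}{rank}

\title{Local and Global Observability of VINS and LINS under Occlusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A camera or a lidar sees each point feature in finitely many frames. This paper determines which patterns of observations make a vision-aided or lidar-aided inertial navigation system (VINS, LINS) observable up to global translation and yaw. Both IMU biases are unknown constants, and the motion and the features are generic. For one platform with one sensor, arbitrary frame times and features seen at least twice, the answer depends on one integer $\kappa$ computed from the pattern. The system is locally observable if and only if $\kappa\ge 11$, and globally observable if and only if $\kappa\ge 12$. For any number of platforms with cameras and lidars, one observation per frame and generic frame times, the number of unobservable directions is given by a combinatorial formula that can be evaluated in polynomial time. For cameras this is a theorem of Laman type: the measurements must contain, disjointly, eleven rows per platform, a spanning tree and a planar rigid frame. A sufficient condition for global observability of such teams is also proved.
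\end{abstract}

\keyword{Aided inertial navigation, occlusion, global observability, combinatorial rigidity}

\section{INTRODUCTION}

An IMU aided by a camera or a lidar cannot determine its global position or its rotation about gravity. For sufficiently rich motion and constant biases nothing else is lost.\upc{hesch,yang,hernandez} Li\upc{li} showed that the observability codistribution has constant rank as long as the camera sees two features without occlusion, or the lidar sees one. These analyses let the features stay in view for as long as is needed. A real feature is seen in a few frames and then disappears, so one needs to know which patterns of observations are enough.

The closest earlier result is due to Martinelli,\upc{martinelli} who counted the solutions for given numbers of frames and features. There every feature is seen in every frame and the gyroscope bias is known. Evangelidis and Micusik\upc{evangelidis} reformulated his equations and left the analysis of rolling-shutter cameras open. Two platforms that observe each other have been treated,\upc{coop} and minimal problems with partial visibility have been classified for three views without an IMU.\upc{duff} To our knowledge, no criterion for a general pattern is known when both biases are unknown.

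This paper gives such criteria for generic motion and generic features. For one platform, Theorems 3.1 and 4.1 count the unobservable directions of every pattern whose features are seen at least twice, and Theorem 6.1 decides whether the state is globally unique. For teams with one observation per frame at generic times, an idealization of scanning lidars and rolling-shutter cameras, Theorems 5.1 and 5.2 give the exact count and an analogue of Laman's theorem.\upc{laman} Theorem 6.2 gives a condition for global observability of these teams, which is sufficient only. Teams with simultaneous observations are not covered. A lidar platform with one frame and two features is a rigid bar, so that case contains three-dimensional rigidity, which was characterized only recently.\upc{graver}

Several tools come from rigidity theory. The use of generic hyperplane sections follows Lov\'asz and Yemini\upc{ly} and Tanigawa.\upc{tanigawa} Lemma 6.1 adapts Connelly's principle that equivalent generic frameworks share their stresses.\upc{connelly} The hypothesis of Theorem 6.2 is modelled on Tanigawa's vertex-redundancy condition.\upc{tanigawa2}

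\section{SYSTEM MODEL}

There are $M$ platforms and $N$ static features $\bm p_1,\dots,\bm p_N$. On a bounded time interval starting at $0$, each platform obeys
\begin{equation}
\dot{\bm R}=\bm R\,[(\bm\omega-\bm b_g)\times],\qquad
\ddot{\bm x}=\bm g+\bm R(\bm a-\bm b_a),\qquad
\dot{\bm b}_g=\dot{\bm b}_a=\bm 0 .
\end{equation}
Here $\bm R$ rotates the IMU frame to the global frame, $\bm x$ is the position and $\bm g=-|\bm g|\bm e_3\ne\bm 0$. The initial state $\bm X$, including the features, has dimension $15M+3N$. The known input $\bm u$ consists of $(\bm\omega,\bm a)$ for all platforms and lies in the Banach space $C^\ell$, for any fixed finite $\ell\ge0$. The pair $z=(\bm X,\bm u)$ is a \emph{configuration}.

A \emph{frame} $k$ belongs to one platform and has a known time $t_k>0$. Frames of one platform have different times. An \emph{observation} $e=(k,i)$ is a sighting of feature $i$ in frame $k$. Put $\bm\Delta_e=\bm p_i-\bm x_k$, where the index $k$ means evaluation at $t_k$. A lidar observation measures $\bm R_k^T\bm\Delta_e$ and has dimension $d_e=3$. A camera observation measures the line spanned by this vector, which must be nonzero, and has $d_e=2$. A \emph{pattern} is a finite set $E$ of observations together with the frame times. Denote the total output by $\bm Y(\bm X,\bm u)$, and let $\bm O=\partial_{\bm X}\bm Y$.

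A statement holds for \emph{generic} $z$ if it holds on a countable intersection of open dense sets. A state $\bm X'$ is \emph{indistinguishable} from $z$ if $\bm Y(\bm X',\bm u)=\bm Y(\bm X,\bm u)$. It is \emph{trivial} if it is obtained from $\bm X$ by a global translation and a global rotation about $\bm g$. A pattern is \emph{globally observable} if, for generic $z$, every indistinguishable state is trivial. It is \emph{locally observable} if the generic nullity of $\bm O$ is $4$. The generic rank is the maximal rank, so it is locally constant. By the constant rank theorem, nullity $4$ then means exactly that all nearby indistinguishable states are trivial.

Write $\delta\bm R=[\bm\varphi\times]\bm R$. The variation of $\bm R_k^T\bm\Delta_e$, expressed in the global frame, is
\[
\bm\epsilon_e=\delta\bm p_i-\delta\bm x_k-\bm\varphi_k\times\bm\Delta_e .
\]
For each platform denote
\[
\bm A(t)=\int_0^t\bm R\,dt',\qquad
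\bm B(t)=\int_0^t(t-t')\bm R\,dt',\qquad
\bm D(t)=\int_0^t(t-t')[(\ddot{\bm x}-\bm g)\times]\bm A\,dt' .
\]

\stmt{Lemma 2.1} Use the coordinates $\bm\theta=\bm\varphi(0)$, $\bm\xi=\delta\bm x(0)-\bm\theta\times\bm x(0)$, $\bm\eta=\delta\dot{\bm x}(0)-\bm\theta\times\dot{\bm x}(0)$, $\delta\bm b_a$, $\delta\bm b_g$ for the variation of a platform. Then
\begin{equation}\label{lin}
\bm\epsilon_e=\underbrace{\delta\bm p_i-\bm\xi-t_k\bm\eta-\bm\theta\times(\bm p_i-\tfrac12t_k^2\bm g)}_{\bm\epsilon_e^0}
+\bm B_k\delta\bm b_a-(\bm D_k+[\bm\Delta_e\times]\bm A_k)\delta\bm b_g .
\end{equation}
\pf The variational equations are $\dot{\bm\varphi}=-\bm R\,\delta\bm b_g$ and $\delta\ddot{\bm x}=\bm\varphi\times(\ddot{\bm x}-\bm g)-\bm R\,\delta\bm b_a$. Hence $\bm\varphi=\bm\theta-\bm A\delta\bm b_g$ and $\delta\bm x=\bm\xi+t\bm\eta+\bm\theta\times(\bm x-\frac12t^2\bm g)+\bm D\delta\bm b_g-\bm B\delta\bm b_a$. Substitute these in $\bm\epsilon_e$. \done

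\stmt{Lemma 2.2} Fix $0=t_0<t_1<\dots<t_K$. Every sufficiently small family $(\bm A_k,\bm B_k)_{k=1}^K$ of $3\times3$ matrices is produced by a smooth attitude $\bm R(t)$. This attitude can be chosen so that every family $(\bm x_k,\bm D_k)_{k=1}^K$ is then produced by a smooth $\bm x(t)$.

\pf Let $\bm S_2,\bm S_3$ be the rotations about $\bm e_2,\bm e_3$, and put $\bm\Gamma(\chi)=\bm S_3(\chi)\bm S_2(3\chi)\bm S_3(9\chi)$. The numbers $a+3b+9c$ with $a,b,c\in\{0,\pm1\}$ are distinct. So $\bm\Gamma$ has the same mean as $\bm S_3(\chi_1)\bm S_2(\chi_2)\bm S_3(\chi_3)$ on the torus, and its entries satisfy the same linear relations. Thus the mean is zero, and the $18$ functions $\Gamma_{ab}(\chi)$, $\chi\Gamma_{ab}(\chi)$ are linearly independent. Let $\chi(t)$ run linearly from $0$ to $2\pi$ on the first half of each $[t_{k-1},t_k]$, and back on the second half. For $\bm R=\bm\Gamma(\chi(t))$, the integrals of $\bm R$ and $t\bm R$ over each interval vanish. Hence all $\bm A_k$ and $\bm B_k$ vanish.

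Vary $\bm R$ to $\exp([\bm\varphi\times])\bm R$ with $\bm\varphi$ smooth. Suppose that a covector $(\bm\Lambda_k,\bm\Lambda_k')_k$ annihilates all first variations of $(\bm A_k,\bm B_k)_k$, and let $k$ be its last nonzero index. Then $(\bm\Lambda_k+(t_k-t)\bm\Lambda_k')\bm R^T$ is symmetric on $(t_{k-1},t_k)$. By the linear independence, $\bm\Lambda_k\bm Z$ and $\bm\Lambda_k'\bm Z$ are symmetric for every matrix $\bm Z$. This forces $\bm\Lambda_k=\bm\Lambda'_k=\bm 0$, a contradiction. So $\bm\varphi\mapsto(\bm A_k,\bm B_k)_k$ is a local diffeomorphism at $\bm 0$ on some finite-dimensional space of $\bm\varphi$. Replace $\chi(t)$ by a uniformly close smooth function. The map changes little in $C^1$, so the image of a small ball still contains a neighbourhood of zero. The values of each resulting attitude still span $\mathbb R^{3\times3}$ on every interval.

For such an attitude, $(\bm x_k,\bm D_k)_k$ is an affine function of $\ddot{\bm x}$. Suppose that a covector annihilates its linear part, with last nonzero entry $(\bm\lambda_k,\bm\Lambda_k)$. Then $\bm\lambda_k\cdot\bm y+\operatorname{tr}(\bm\Lambda_k^T[\bm y\times]\bm A(t))=0$ on $(t_{k-1},t_k)$ for all $\bm y$. Differentiating in $t$ gives $\bm\Lambda_k=\bm 0$, and then $\bm\lambda_k=\bm 0$. So the function is onto. \done

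The quantities $\bm p_i,\bm x_k,\bm A_k,\bm B_k,\bm D_k$ are analytic functions on the connected space of configurations. By Lemma 2.2, a nonzero polynomial in them is nonzero on an open dense set of configurations. In rank computations they are therefore treated as independent generic variables.

\stmt{Lemma 2.3} (a) Let a matrix $\bm J$ depend smoothly on parameters. At a point of maximal rank, $\bm\sigma^T\bm J=\bm 0$ and $\bm J\bm n=\bm 0$ imply $\bm\sigma^T(\partial\bm J)\bm n=0$ for every partial derivative $\partial$.

In (b) and (c), let $W_e$ $(e\in E)$ be nonzero subspaces of a finite-dimensional real space, and put $W_F=\sum_{e\in F}W_e$.

(b) If $d_e$ generic vectors are chosen in each $W_e$, their span has dimension $\min_{F\subseteq E}(\sum_{e\notin F}d_e+\dim W_F)$.

(c) For a generic hyperplane $H$, the space $\sum_e(W_e\cap H)$ has dimension $\min\sum_h(\dim W_{F_h}-1)$, where the minimum is over partitions $\{F_h\}$ of $E$.

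\pf For (a), extend $\bm n$ to a smooth family of kernel vectors and differentiate $\bm J\bm n=\bm 0$. Parts (b) and (c) are theorems of Lov\'asz,\upc{lovasz} stated as Theorems 2.1 and 2.2 by Tanigawa.\upc{tanigawa} \done

A \emph{load} is a family $\bm\sigma_e\in\mathbb R^3$ with $\bm\sigma_e\perp\bm\Delta_e$ for camera observations. Loads are identified with covectors of the output through $\sum_e\bm\sigma_e\cdot\bm\epsilon_e$. A load is \emph{balanced} if it sums to zero at every feature. It is a \emph{stress} if it annihilates $\bm O$. Its force and torque at frame $k$ are
\[
\bm f_k=\sum_{e\text{ at }k}\bm\sigma_e,\qquad \bm w_k=\sum_{e\text{ at }k}\bm\Delta_e\times\bm\sigma_e .
\]

\section{OBSERVABILITY OF VINS}

In this section there is one platform with a camera, and the frame times are arbitrary. Every feature is seen at least twice. A feature seen once would only add its own unobservable depth.

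Regard $E$ as a bipartite graph on frames and features, and let $V(F)$ be the set of vertices met by $F\subseteq E$. Let $n_{kl}$ be the number of features common to frames $k$ and $l$. Define
\[
s=2|E|-3N,\qquad r=\min_{\{F_h\}}\sum_h(3|V(F_h)|-4)-3N,\qquad
r_\tau=\sum_{k<l,\ t_k+t_l=\tau}\min(2,n_{kl}),
\]
where the minimum is over partitions of $E$. Put $r_*=\max_\tau r_\tau$ and
\begin{equation}\label{kappa}
\kappa=\min(s,\ r+3,\ r-r_*+9).
\end{equation}

Let $\mathcal F$ and $\mathcal W$ be the spaces of families $(\bm f_k)$ and $(\bm f_k,\bm w_k)$ that come from balanced loads. The sums of a load at the features can be prescribed freely, so the balanced loads form a space of dimension $s$. The system $\delta\bm p_i-\delta\bm x_k\parallel\bm\Delta_e$ has generic rank $r+3N$. This is Whiteley's theorem on parallel redrawings,\upc{whiteley} and it is a case of Lemma 2.3(c). Hence $\dim\mathcal F=r$. Define
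\[
\Phi:\mathcal F\to\mathbb R^6,\qquad \Phi(\bm f)=\Big(\sum_kt_k\bm f_k,\ \sum_kt_k^2\bm f_k\Big).
\]
Let $\bar\Phi:\mathcal F\to\mathbb R^5$ be obtained by dropping the vertical component of the second vector.

\stmt{Lemma 3.1} Generically, $\rank\bm O=3N+\min(\dim\mathcal W,\ r+3,\ \rank\bar\Phi+6)$.

\pf The feature columns have rank $3N$, and they are annihilated exactly by the balanced loads. By (\ref{lin}), a balanced load is a stress if and only if
\begin{equation}\label{cond}
\bar\Phi(\bm f)=\bm 0,\qquad \sum_k\bm B_k^T\bm f_k=\bm 0,\qquad \sum_k(\bm D_k^T\bm f_k-\bm A_k^T\bm w_k)=\bm 0 .
\end{equation}
The second group consists of three generic linear forms on $\mathcal F$. So the first two groups have rank $\min(r,\rank\bar\Phi+3)$. The third group consists of three generic linear forms on $\mathcal W$. \done

\stmt{Lemma 3.2} Generically, $\rank\Phi=\min(6,r,r-r_*+3)$ and $\rank\bar\Phi=\min(5,r,r-r_*+3)$.

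\pf We treat $\Phi$. For $\bar\Phi$, take the vector $\bm\gamma$ below to be horizontal.

Let $\mathcal F_\tau\subseteq\mathcal F$ be spanned by the forces of balanced loads supported on two observations of one feature, in frames with $t_k+t_l=\tau$. These pairs of frames are disjoint. For each pair, $\bm f_k=-\bm f_l$ ranges over a subspace of dimension $\min(2,n_{kl})$, which is generic because $\bm x_k$ and $\bm x_l$ are. On $\mathcal F_\tau$ we have $\sum t_k^2\bm f_k=\tau\sum t_k\bm f_k$. So $\dim\mathcal F_\tau=r_\tau$, and $\Phi$ has rank $\min(3,r_\tau)$ on $\mathcal F_\tau$. This gives the upper bound. For the lower bound it is enough to show that, if $\Phi$ is not onto, its kernel lies in some $\mathcal F_\tau$.

Let $(\bm\eta,\bm\gamma)\ne\bm 0$ annihilate the image of $\Phi$. Then there are $\delta\bm p_i$ and numbers $\lambda_e$ with
\begin{equation}\label{par}
\delta\bm p_i-t_k\bm\eta-t_k^2\bm\gamma-\lambda_e\bm\Delta_e=\bm 0\qquad(e\in E).
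\end{equation}
View (\ref{par}) as a linear system in $(\delta\bm p,\bm\eta,\bm\gamma,\lambda)$. Its left kernel consists of the balanced loads with $\Phi(\bm f)=\bm 0$. Let $\bm\sigma$ be such a load. Lemma 2.3(a), applied to the parameters $\bm p_i$ and $\bm x_k$, shows that $(\lambda_e\bm\sigma_e)$ is balanced and has zero forces. In particular it lies in the left kernel again. By iteration, $(P(\lambda_e)\bm\sigma_e)$ is balanced with zero forces for every polynomial $P$ with $P(0)=0$.

So we may set $\bm\sigma_e=\bm 0$ wherever $\lambda_e\ne0$, without changing $\bm f$. If a feature has $\lambda_e=0$ in two frames $k$ and $l$, then (\ref{par}) gives $\bm\eta+(t_k+t_l)\bm\gamma=\bm 0$. This allows only one value $\tau$ of $t_k+t_l$, and hence at most two such frames per feature. Therefore $\bm f\in\mathcal F_\tau$. \done

The number $3N+\dim\mathcal W$ is the rank of bundle adjustment without an IMU. Only the following estimate of it is needed.

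\stmt{Lemma 3.3} Generically, $\min(s,r+3)\le\dim\mathcal W\le s$.

\pf For $H\subseteq E$, let $Z(H)$ be the space of balanced loads supported in $H$ with zero forces. Let $Z_0(H)$ be its subspace with zero torques. Then $\dim Z(E)=s-r$ and $\dim\mathcal W=r+\dim Z(E)/Z_0(E)$. This gives the upper bound.

Let $H$ be the support of a nonzero $\bm\sigma\in Z_0(E)$. Call $e\in H$ \emph{thin} if its feature has exactly two observations in $H$, and \emph{thick} otherwise. Suppose that a frame $k$ of $H$ has $a$ thick and $b$ thin observations. We claim that $2a+b\ge6$, and that $b>0$ if equality holds.

The nonzero vectors $(\bm\sigma_e,\bm\Delta_e\times\bm\sigma_e)$ at this frame sum to zero. Each lies in a plane of $\mathbb R^6$ determined by $\bm\Delta_e$. Three such planes are generically independent. Indeed, if the $\bm\Delta_e$ are $\bm e_1,\bm e_2,\bm e_3$, a dependence is a symmetric $3\times3$ matrix with zero diagonal and zero row sums, which must vanish. For a thin observation with second frame $l$, the vector is a multiple of $(\bm\Delta_e\times\bm y,\ \bm\Delta_e\times(\bm\Delta_e\times\bm y))$, where $\bm y=\bm x_l-\bm x_k$. As the feature varies, these vectors span a space of dimension $5$. So a generic thin observation enlarges any span of dimension at most $4$ given by other features. There is therefore no dependence if $2a+b\le5$ or $(a,b)=(3,0)$. This proves the claim.

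A feature with $q\ge2$ observations in $H$ contributes at most $2(2q-3)$ to the sum of $2a+b$ over the frames. Hence $2|H|\ge3|V(H)|$, and
\[
\dim Z(H)\ge2|H|-(3|V(H)|-4)\ge4 .
\]
If $\dim Z(H)=4$, then $H$ contains a thin observation.

If $\dim Z(E)\le3$, it follows that $Z_0(E)=0$ and $\dim\mathcal W=s$. Otherwise delete observations one at a time. Each deletion lowers $\dim Z$ by at most $2$, so some $E'\subseteq E$ has $\dim Z(E')\in\{3,4\}$. In the first case $Z_0(E')=0$. In the second case, the support $H$ of any nonzero element of $Z_0(E')$ satisfies $Z(H)=Z(E')$. So all these elements have the same support, and it contains a thin $e$. Then $\bm\sigma\mapsto\bm\sigma_e$ embeds $Z_0(E')$ in a line. In both cases $Z(E')/Z_0(E')$ has dimension at least $3$, and it embeds in $Z(E)/Z_0(E)$. \done

\stmt{Theorem 3.1} Consider one platform with a camera, arbitrary frame times, and any pattern in which every feature is seen at least twice. For generic configurations the number of unobservable directions is
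\[
4+\max(0,11-\kappa).
\]
In particular, the pattern is locally observable if and only if $\kappa\ge11$.

\pf Lemmas 3.1--3.3 give $\rank\bm O=3N+\min(11,\kappa)$, and the state has dimension $3N+15$. \done

For example, take twelve frames and eleven features, where feature $i$ is seen only in frames $i$ and $i+1$. Then $s=r=11$ and $r_*=1$, so this pattern is locally observable.

\section{OBSERVABILITY OF LINS}

Now the platform carries a lidar. Suppose that the graph $E$ has $K$ frames and $n_c$ connected components. Define
\[
r=3(K-n_c),\qquad r_\tau=\sum_{k<l,\ t_k+t_l=\tau}3\min(1,n_{kl}),\qquad r_*=\max_\tau r_\tau .
\]
Put $s=3|E|-3N$, except that $s$ is one less if the graph has exactly one cycle and this cycle has length four. Define $\kappa$ by (\ref{kappa}), and define $\mathcal F,\mathcal W,\Phi,\bar\Phi$ as before.

\stmt{Lemma 4.1} With these definitions, Lemmas 3.1--3.3 hold for LINS.

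\pf The system $\delta\bm p_i=\delta\bm x_k$ has rank $3(K+N-n_c)$, so $\dim\mathcal F=r$. The proof of Lemma 3.1 is unchanged. In the proof of Lemma 3.2, each pair with $n_{kl}>0$ contributes all of $\mathbb R^3$ to $\mathcal F_\tau$, and all $\lambda_e$ are zero from the start.

For Lemma 3.3, the space $Z(E)$ is the cycle space of the graph tensored with $\mathbb R^3$. If there is no cycle, then $\dim\mathcal W=r=s$. A vector $\bm n$ sent around a cycle produces the torque $(\bm p_i-\bm p_{i'})\times\bm n$ at the frame between the features $i$ and $i'$. These torques have rank $2$ for a cycle of length four, and rank $3$ for a longer cycle. Two different cycles of length four give rank at least $3$. Indeed, either one contains a frame that the other misses, or they have the same frames and nonparallel vectors $\bm p_i-\bm p_{i'}$. So $\dim\mathcal W=r+2=s$ in the exceptional case, and $r+3\le\dim\mathcal W\le s$ in all other cases with a cycle. \done

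\stmt{Theorem 4.1} Consider one platform with a lidar, arbitrary frame times, and any pattern in which every feature is seen at least twice. For generic configurations the number of unobservable directions is $4+\max(0,11-\kappa)$.

\pf By Lemma 4.1, $\rank\bm O=3N+\min(11,\kappa)$. \done

\section{OBSERVABILITY OF TEAMS}

Now $M$ is arbitrary, and cameras and lidars may be mixed. Every frame contains exactly one observation $e$, with time $t_e$. The times are \emph{generic}, which means that they avoid a proper algebraic set depending on $E$.

Regard $E$ as a bipartite multigraph on platforms $j$ and features $i$, without isolated vertices. For $F\subseteq E$, let $m(F)$ and $n(F)$ be the numbers of platforms and features met by $F$. Let $\rho_0(F)$ be the size of a largest forest in $F$, and put
\[
\rho(F)=\min_{F'\subseteq F}\big(|F\setminus F'|+\rho_0(F')+m(F')\big).
\]
The scalar form $u_i-\xi_j-t_e\eta_j$ is, up to scale, a generic element of the span of $u_i-\xi_j$ and $\eta_j$. By Lemma 2.3(b), $\rho(F)$ is the rank of these forms for $e\in F$.

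For a set $T$ of platforms, consider the scalar system
\begin{equation}\label{vert}
u_i-\xi_j-t_e\eta_j-\bm\beta_j\cdot\bm p_i=0\qquad(e\in F),
\end{equation}
where the unknown $\bm\beta_j$ is horizontal for $j\in T$ and zero for $j\notin T$. Denote its left kernel by $\mathcal C(F,T)$. It consists of the $c\in\mathbb R^F$ such that $\sum c_e=0$ at every feature, $\sum c_e=\sum c_et_e=0$ at every platform, and $\sum c_e\bm p_i$ is vertical at every platform of $T$.

\stmt{Lemma 5.1} Generically, if $\mathcal C(F,T)\ne0$, then it contains some $c$ with $\sum_ec_et_e^2\ne0$.

\pf Suppose not, and append the column $(t_e^2)$ to (\ref{vert}). The left kernel does not change, so there is a kernel vector with coefficient $1$ on this column. Lemma 2.3(a), applied to $t_e$, gives $c_e(2t_e-\eta_j)=0$ for all $c\in\mathcal C(F,T)$. A nonzero $c$ is nonzero on at least two observations of some platform. Their times differ, which is a contradiction. \done

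Let $L(F)$ be the rank of the bias-free system $\bm\epsilon_e^0=\bm 0$ $(e\in F)$. Let $W_e$ be spanned by the three components of $\bm\epsilon^0_e$ and the six bias coordinates of the platform of $e$. Each observation has its own generic $\bm x_e,\bm B_e,\bm D_e$. So by (\ref{lin}), its rows in $\bm O$ span a generic subspace of $W_e$ of dimension $d_e$. Lemma 2.3(b) gives
\begin{equation}\label{rado}
\rank\bm O=\min_{F\subseteq E}\Big(\sum_{e\notin F}d_e+6m(F)+L(F)\Big).
\end{equation}
The rank $L$ involves rotations in space. The next lemma shows that, on a suitable minimizing set, only rotations about gravity survive.

\stmt{Lemma 5.2} Let $F$ be an inclusion-minimal minimizer in (\ref{rado}). In every solution of $\bm\epsilon^0_e=\bm 0$ $(e\in F)$, the vector $\bm\theta_j$ is vertical for every platform $j$ met by $F$.

\pf Fix a solution and put $\bm\beta_j=\bm e_3\times\bm\theta_j$. Suppose that the set $T$ of platforms of $F$ with $\bm\beta_j\ne\bm 0$ is nonempty. Let $F_T\subseteq F$ be the set of their observations. By minimality,
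\[
3|F_T|-L(F)+L(F\setminus F_T)>6|T| .
\]
The left side is the dimension of the space of restrictions to $F_T$ of left kernel vectors of the bias-free system on $F$. Each of the three coordinates of such a vector lies in $\mathcal C(F,\emptyset)$. So the restrictions to $F_T$ of elements of $\mathcal C(F,\emptyset)$ form a space of dimension greater than $2|T|$. Membership in $\mathcal C(F,T)$ imposes $2|T|$ conditions on these restrictions. Hence some $c\in\mathcal C(F,T)$ is nonzero on $F_T$.

The vertical components of our solution satisfy (\ref{vert}) with these $\bm\beta_j$. Lemma 2.3(a), applied to $\bm p_i$, gives $\sum c_e\bm\beta_j=\bm 0$ at every feature, for every element of $\mathcal C(F,T)$. So $\mathcal C(F,T)$ is closed under multiplying $c_e$ by a coordinate of $\bm\beta_j$, and hence by any polynomial in $\bm\beta_j$. By interpolation there is a $\bm\beta\ne\bm 0$ such that the set $U=\{j\in T:\bm\beta_j=\bm\beta\}$ has $\mathcal C(F_U,U)\ne0$.

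Take any $c\in\mathcal C(F_U,U)$. At each platform, $\sum c_e(\bm p_i-\frac12t_e^2\bm g)$ is vertical, and $-\bm\theta_j\times\bm e_3=\bm\beta$. Therefore
\[
\bm 0=\sum_ec_e\bm\epsilon_e^0=\bm\beta\sum_ec_e\big(\bm e_3\cdot\bm p_i+\tfrac12|\bm g|t_e^2\big)=\tfrac12|\bm g|\,\bm\beta\sum_ec_et_e^2 .
\]
This contradicts Lemma 5.1. \done

\stmt{Theorem 5.1} For a team with one observation per frame, generic times and a generic configuration,
\begin{equation}\label{team}
\rank\bm O=\min\Big(\sum_{e\notin F}d_e+8m(F)+\rho(F)+\sum_h\big(2\rho(F_h)+m(F_h)-1\big)\Big),
\end{equation}
where the minimum is over $F\subseteq E$ and partitions $\{F_h\}$ of $F$. This number can be computed in deterministic polynomial time.

\pf Let $L_0(F)$ be the rank of the bias-free system restricted to $\bm\theta_j=\psi_j\bm e_3$. Always $L(F)\le L_0(F)+2m(F)$. For the set of Lemma 5.2 the two systems have the same solutions, so equality holds. Thus $6m+L$ may be replaced by $8m+L_0$ in (\ref{rado}).

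The restricted system splits into a vertical part, of rank $\rho(F)$, and the horizontal components of
\begin{equation}\label{hor}
\delta\bm p_i-\bm\xi_j-t_e\bm\eta_j-\psi_j\,\bm e_3\times\bm p_i=\bm 0 .
\end{equation}
Let $W'_e$ be spanned by $\psi_j$ and the two horizontal components of $\delta\bm p_i-\bm\xi_j-t_e\bm\eta_j$. Then $\dim W'_F=2\rho(F)+m(F)$. A generic hyperplane consists of the forms that vanish at a generic point $(\delta\bm p^*,\bm\xi^*,\bm\eta^*,\psi^*)$. It meets $W'_e$ in the span of the components of
\[
\delta\bm p_i-\bm\xi_j-t_e\bm\eta_j-\tilde\psi_j(\delta\bm p_i^*-\bm\xi_j^*-t_e\bm\eta_j^*),\qquad\tilde\psi_j=\psi_j/\psi_j^* .
\]
In the variables $\tilde\psi_j$, $\bm\xi_j-\tilde\psi_j\bm\xi_j^*$ and $\bm\eta_j-\tilde\psi_j\bm\eta^*_j$, this is (\ref{hor}) with $\bm e_3\times\bm p_i=\delta\bm p_i^*$. Lemma 2.3(c) now gives (\ref{team}).

The function $\rho$ is the rank of a union of two matroids. The minimum over partitions is a Dilworth truncation of a submodular function. The remaining minimum over $F$ is the minimum of a submodular function. Each of these can be computed in polynomial time.\upc{schrijver} \done

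\stmt{Theorem 5.2} In the setting of Theorem 5.1, let all sensors be cameras. Replace every observation by two parallel edges. The pattern is locally observable if and only if the resulting multigraph contains three pairwise disjoint sets of edges:
\begin{enumerate}
\item a set with $11$ edges at every platform;
\item a spanning tree;
\item a set of $3M+2N-3$ edges in which every nonempty subset $F$ has $|F|\le3m(F)+2n(F)-3$.
\end{enumerate}

\pf Let $\pi(F)$ be the minimum of $\sum_h(2\rho_0(F_h)+m(F_h)-1)$ over partitions of $F$. Optimal classes are connected, so $\pi(F)$ is also the minimum of $\sum_h(3m(F_h)+2n(F_h)-3)$. We first show that
\begin{equation}\label{cam}
\rank\bm O=\min_{F\subseteq E}\big(2|E\setminus F|+11m(F)+\rho_0(F)+\pi(F)\big).
\end{equation}
If the columns $\bm\eta_j$ are deleted, the argument for Theorem 5.1 shows that the restricted system has rank $\rho_0+\pi$. Hence $L_0\le3m+\rho_0+\pi$, which gives the upper bound.

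For the lower bound, take a minimizer of (\ref{team}) with $F$ inclusion-minimal. Suppose that deleting some $e$ lowered $\rho(F_h)$. Then deleting $e$ from $F$ would lower the last sum by at least $2$ and raise the first sum by $2$, contrary to minimality. So no single deletion lowers any $\rho(F_h)$, and by submodularity none lowers $\rho(F)$. By the definition of $\rho$, this means that $\rho=\rho_0+m$ on $F$ and on every $F_h$. Since $\sum_hm(F_h)\ge m(F)$, the value in (\ref{team}) is at least the value in (\ref{cam}).

Two standard facts on integer polymatroids finish the proof.\upc{schrijver} For a polymatroid rank function $f$, the number $\min_F(2|E\setminus F|+f(F))$ is the largest total of an integer vector $0\le y\le2$ with $\sum_{e\in F}y_e\le f(F)$ for all $F$. Also, the integer vectors of the polymatroid of a sum are the sums of integer vectors of the summands. For $11m$, $\rho_0$ and $\pi$, the totals are at most $11M$, $M+N-1$ and $3M+2N-3$. These bounds add up to $15M+3N-4$, and they are attained exactly by the three sets listed. \done

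Condition 3 is Laman's count for bodies pinned together in the plane. For example, let four platforms form a ring in which neighbours share one feature, and let no other feature be shared. The twelve shared coordinates match the twelve relative positions and yaw angles. However, the third set has at most two edges per platform--feature pair, and $2(N+4)<2N+9$. So the ring is not locally observable, however often the features are seen.

\section{PROOF OF GLOBAL OBSERVABILITY}

The first two lemmas hold for every pattern. Primes denote quantities along the trajectory from $\bm X'$.

\stmt{Lemma 6.1} For generic $z$, every indistinguishable $\bm X'$ and every stress $\bm\sigma$ of $z$, regarded as a covector of the output, satisfy
\begin{equation}\label{share}
\bm\sigma\,\partial_{\bm X}\bm Y(\bm X',\bm u)=\bm 0,\qquad
\bm\sigma\,\partial_{\bm u}\bm Y(\bm X',\bm u)=\bm\sigma\,\partial_{\bm u}\bm Y(\bm X,\bm u).
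\end{equation}

\pf Work on the open dense set where $\bm O$ has maximal rank. There the space of stresses varies continuously. Suppose that (\ref{share}) fails at an indistinguishable pair $(z,\bm X')$, with the second equation tested on an input direction $\bm v$. Then it fails, with the same $\bm v$, at all indistinguishable pairs in an open neighbourhood $\mathcal N$. By separability, the failing pairs are covered by countably many products of a closed set and a compact set, each inside one such $\mathcal N$. The indistinguishable pairs in one product project to a closed set of configurations. It is enough to show that this set has no interior.

Suppose that $(\bm X_0,\bm u_0)$ is an interior point, and restrict to the configurations $(\bm X,\bm u_0+\varepsilon\bm v)$. The indistinguishable pairs in $\mathcal N$ over this finite-dimensional slice form a real analytic set, and hence a countable union of submanifolds. Their projection covers an open part of the slice. By Sard's theorem it is a submersion at some point of one of these submanifolds. So there is a smooth local section with
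\[
\bm Y(\bm X'(\bm X,\varepsilon),\bm u_0+\varepsilon\bm v)=\bm Y(\bm X,\bm u_0+\varepsilon\bm v).
\]
Differentiating in $\bm X$ shows that the image of $\partial_{\bm X}\bm Y$ at $\bm X$ lies in its image at $\bm X'$. By maximality of the rank the two images are equal, which gives the first equation. Differentiating in $\varepsilon$ then gives the second equation on $\bm v$. This contradicts the choice of $\mathcal N$. \done

For indistinguishable $\bm X'$, write $\bm R_k'^T\bm\Delta_e'=\zeta_e\bm R_k^T\bm\Delta_e$, where $\zeta_e=1$ for lidar observations. At $\bm X'$, the covector $\bm\sigma$ corresponds to the load $\bm\sigma'_e=\zeta_e^{-1}\bm R'_k\bm R_k^T\bm\sigma_e$.

\stmt{Lemma 6.2} For generic $z$, let $\bm X'$ be indistinguishable and let $\bm\sigma$ be a stress. Then $\bm\sigma'$ is balanced. On every platform with some $\bm f_k\ne\bm 0$, there is a constant rotation $\bm Q$ such that
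\[
\bm b_g'=\bm b_g,\qquad\bm b_a'=\bm b_a,\qquad\bm R'=\bm Q\bm R,\qquad\bm f_l'=\bm Q\bm f_l\ \text{ for all its frames } l .
\]

\pf Balance follows from the first equation of (\ref{share}). Put $\bm q(t)=\sum_l\max(t_l-t,0)\bm f_l$, summed over the frames of the platform. A variation $\delta\bm a$ changes $\sum\bm\sigma_e\cdot\bm\epsilon_e$ by $-\int\bm q\cdot\bm R\,\delta\bm a\,dt$. So the second equation of (\ref{share}) gives
\[
\bm\mu:=\bm R^T\bm q=\bm R'^T\bm q' .
\]
Let $k$ be the last frame with $\bm f_k\ne\bm 0$. On $I=(t_{k-1},t_k)$, both $\bm q$ and $\bm q'$ are affine, and $\bm\mu$ does not vanish. With $\bm\Omega=\bm\omega-\bm b_g$ and $\bm\nu=\bm R^T\dot{\bm q}$, we have
\begin{equation}\label{adj}
\dot{\bm\mu}=\bm\nu-\bm\Omega\times\bm\mu,\qquad\dot{\bm\nu}=-\bm\Omega\times\bm\nu .
\end{equation}

We claim that, for generic $\bm\Omega$, no constant $\bm\beta\ne\bm 0$ and no solution of (\ref{adj}) with $\bm\mu\ne\bm 0$ at the midpoint of $I$ satisfy either of the following identities on $I$:
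\begin{equation}\label{ids}
(\bm\Omega\times\bm\beta)\times\bm\mu+2\bm\beta\times\bm\nu+\bm\beta\times(\bm\beta\times\bm\mu)=\bm 0,\qquad
\bm\beta\times(\bm\nu-\bm\Omega\times\bm\mu)=\bm 0 .
\end{equation}
Each identity is affine in $\bm\Omega$, with nonzero linear part at the midpoint. For smooth $\bm\Omega$, differentiate it $0,1,\dots,9$ times there. Given the nine coordinates of $(\bm\beta,\bm\mu,\bm\nu)$, this confines each of $\bm\Omega,\dot{\bm\Omega},\dots,\bm\Omega^{(9)}$ in turn to a plane. The possible jets therefore lie in a semialgebraic subset of $\mathbb R^{30}$ of dimension at most $9+20$. So the functions $\bm\Omega$ that admit no solution are dense. Those that admit one with midpoint data in a fixed compact subset of $\{\bm\beta\ne\bm 0,\ \bm\mu\ne\bm 0\}$ form a closed set. The claim follows. Only finitely many intervals $I$ can occur, so it holds on all of them for generic $z$.

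Now take $\bm\beta=\bm b_g-\bm b_g'$. Equations (\ref{adj}) also hold for $\bm X'$, with the same $\bm\mu$ and with $\bm\Omega'=\bm\Omega+\bm\beta$. The first of them gives $\bm\nu'=\bm\nu+\bm\beta\times\bm\mu$. The second then becomes the first identity in (\ref{ids}). Hence $\bm b_g'=\bm b_g$. It follows that $\bm R'=\bm Q\bm R$ and $\bm q'=\bm Q\bm q$, and so $\bm f_l'=\bm Q\bm f_l$.

Finally take $\delta\bm\omega=\bm R^T\dot{\bm\varphi}$, with $\bm\varphi$ smooth and compactly supported in $I$. This changes $\sum\bm\sigma_e\cdot\bm\epsilon_e$ by $-\int\bm q\cdot(\bm\varphi\times\bm R(\bm a-\bm b_a))\,dt$. For $\bm X'$ the change is the same expression with $\bm b_a'$. So $(\bm b_a-\bm b_a')\times\bm\mu=\bm 0$ on $I$. Its derivative is the second identity in (\ref{ids}) with $\bm\beta=\bm b_a-\bm b_a'$. Hence $\bm b_a'=\bm b_a$. \done

On such a platform, integrating (1) gives
\begin{equation}\label{gal}
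\bm Q^T\bm x'(t)-\bm x(t)=\bm\xi+t\bm\eta+t^2\bm\gamma,\qquad\bm\gamma=\tfrac12(\bm Q^T\bm g-\bm g),
\end{equation}
for constant vectors $\bm\xi$ and $\bm\eta$.

\stmt{Theorem 6.1} In the setting of Theorem 3.1 or Theorem 4.1, the pattern is globally observable if and only if $\kappa\ge12$. If $\kappa\le11$, then a nonempty open set of configurations has nontrivial indistinguishable states with all $\zeta_e>0$.

\pf Let $\kappa\ge12$. Then $r\ge9$, $\dim\mathcal W\ge12$ and $\rank\Phi=6$. The first eight conditions in (\ref{cond}) involve only forces. They cut out a subspace of $\mathcal W$ of dimension at least $4$, on which $\bm f$ is not identically zero. The last three conditions are generic, so some stress has $\bm f\ne\bm 0$.

Let $\bm X'$ be indistinguishable. By Lemma 6.2 it has the same biases and satisfies (\ref{gal}). The displacements $\bm Q^T\bm p_i'-\bm p_i$ and $\bm Q^T\bm x_k'-\bm x_k$ differ by $(\zeta_e-1)\bm\Delta_e$. Pairing them with balanced loads shows that $(\bm\eta,\bm\gamma)$ annihilates the image of $\Phi$. So $\bm\eta=\bm\gamma=\bm 0$, and $\bm Q$ is a rotation about $\bm g$. Every feature is seen twice, so $\bm Q^T\bm p'_i-\bm p_i=\bm\xi$. Thus $\bm X'$ is trivial.

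If $\kappa\le10$, the constant rank theorem gives nontrivial indistinguishable states near every configuration of maximal rank. Let $\kappa=11$. For constant $\bm\eta,\bm\gamma,\bm\alpha$, the functions
\begin{equation}\label{twin}
\bm R'=\bm R,\qquad\bm b_g'=\bm b_g,\qquad\bm b_a'=\bm b_a+\bm\alpha,\qquad\bm x'=\bm x+t\bm\eta+t^2\bm\gamma-\bm B(t)\bm\alpha
\end{equation}
solve (1) with the same input and with gravity $\bm g'=\bm g+2\bm\gamma$. Suppose that $|\bm g'|=|\bm g|$ and $\bm\gamma\ne\bm 0$. Then a global rotation taking $\bm g'$ to $\bm g$ turns (\ref{twin}) into a state of our model. This state is nontrivial, because its gravity vector in the IMU frame is different.

\emph{Case 1: $r=8$ or $r-r_*=2$.} At a generic configuration, the forms $\Phi$ and $\sum\bm B_k^T\bm f_k$ have rank $8$ together, and the same holds with $\bar\Phi$. So the triples $(\bm\eta,\bm\gamma,\bm\alpha)$ for which $(\bm x_k'-\bm x_k)_k\perp\mathcal F$ form a line, and a spanning triple has $\bm\gamma\ne\bm 0$. Along this line the features can be moved, uniquely and linearly, so that the output is exactly unchanged. The multiple $-\bm g\cdot\bm\gamma/|\bm\gamma|^2$ of the spanning triple has $|\bm g'|=|\bm g|$.

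Rotating the trajectory and the features together, with the corresponding change of input, rotates $\bm\eta$ and $\bm\gamma$ and preserves the rank $8$. We can therefore make this multiple small and nonzero, so that all $\zeta_e>0$. The rank is maximal, so the line varies continuously and the construction persists on an open set.

\emph{Case 2: $r\ge9$, $r-r_*\ge3$ and $s=11$.} Now $\rank\Phi=6$ and $\dim\mathcal W=11$. Choose $\bm g'\ne\bm g$ with $|\bm g'|=|\bm g|$, take $\bm\eta=\bm 0$, and let $\bm\alpha$ be a large multiple of $\bm e_1$. By Lemma 2.2, choose the attitude so that $\bm B_k\bm\alpha=t_k^2\bm\gamma$, while the $\bm A_k$ and the other two columns of the $\bm B_k$ are generic. The difference $\bm D_k'-\bm D_k$ depends only on the attitude and on $\bm\alpha$. So $\bm p_i$, $\bm x_k$ and $\bm D_k'$ can be chosen generic as well.

The trajectory (\ref{twin}) has the true pose in every frame. With the true features it therefore gives the true output. Since $\bm\gamma\cdot\bm g'\ne0$, its conditions (\ref{cond}) amount to $\Phi(\bm f)=\bm 0$, two generic forms on $\mathcal F$, and three generic forms on $\mathcal W$. Hence its matrix $\bm O'$ has rank $3N+11$.

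This number is also the maximal rank $3N+\dim\mathcal W$ of the map from frame poses and features to outputs. That map sends a neighbourhood of our poses and features onto a manifold $\mathcal V$ of dimension $3N+11$. Near the constructed state, $\bm X'\mapsto\bm Y(\bm X',\bm u)$ is a submersion into $\mathcal V$. Both outputs stay in $\mathcal V$ when the states and the input are perturbed. By the implicit function theorem, every nearby configuration has an indistinguishable state near the constructed one. \done

For example, a single feature makes VINS locally observable from seven frames on, and globally observable from eight. For LINS both numbers are five. Four camera frames never give global observability, however many features they contain. The chain of two-frame tracks in Section 3 becomes globally observable when it is extended by one frame and one feature.

\stmt{Theorem 6.2} Consider a team with one observation per frame and generic times, in which $N\ge2$ and every feature is seen at least twice. Suppose that, after any one feature is deleted, the pattern is locally observable for all $M$ platforms. Then the full pattern is globally observable.

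\pf A feature seen twice is determined by the poses. So the full pattern is locally observable, and in particular its graph is connected.

Take a balanced load on the observations of one feature. The form $\sum\bm\sigma_e\cdot\bm\epsilon_e$ does not involve this feature, and it vanishes on the four trivial directions. By the hypothesis it is a combination of the rows of the other features. So the load extends to a stress. For two observations $e,\tilde e$ of one feature, we can take $\bm\sigma_e=-\bm\sigma_{\tilde e}\ne\bm 0$ orthogonal to $\bm\Delta_e$ and $\bm\Delta_{\tilde e}$. Hence every observation is in the support of a stress.

Let $\bm X'$ be indistinguishable from a generic $z$. Every frame has one observation, so its force is $\bm\sigma_e$. Lemma 6.2 shows that all biases agree, that $\bm R'=\bm Q_j\bm R$ on platform $j$, and that every $\zeta_e=1$. So $\bm X'$ remains indistinguishable when all cameras are replaced by lidars. The new pattern satisfies the same hypothesis, and we may take $z$ generic for it as well.

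For lidars, $\bm\sigma_e=-\bm\sigma_{\tilde e}$ can be any vector $\bm n$, with zero load on the other observations of that feature. Balance of $\bm\sigma'$ gives $\bm Q_j\bm n=\bm Q_{\tilde j}\bm n$ for the two platforms. By connectedness, all $\bm Q_j$ equal one rotation $\bm Q$. Then (\ref{gal}) gives
\[
\bm Q^T\bm p_i'-\bm p_i=\bm\xi_j+t_e\bm\eta_j+t_e^2\bm\gamma\qquad(e\in E).
\]
Each coordinate of a stress lies in $\mathcal C(E,\emptyset)$, so this space is nonzero. Pairing the equations with the vector from Lemma 5.1 gives $\bm\gamma=\bm 0$. Thus $\bm Q$ is a rotation about $\bm g$. The equations now describe a kernel vector of $\bm O$ with all $\bm\theta_j=\bm 0$. By local observability it is a global translation, so $\bm X'$ is trivial. \done

\begin{thebibliography}{99}
\bibitem{hesch} J. A. Hesch, D. G. Kottas, S. L. Bowman and S. I. Roumeliotis, Camera-IMU-based localization: observability analysis and consistency improvement, \emph{Int. J. Robotics Research} 33 (2014).
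\bibitem{yang} Y. Yang and G. Huang, Observability analysis of aided INS with heterogeneous features of points, lines and planes, arXiv:1805.05876.
\bibitem{hernandez} J. Hernandez, K. Tsotsos and S. Soatto, Observability, identifiability and sensitivity of vision-aided inertial navigation, arXiv:1311.7434.
\bibitem{li} X. Li, Local observability of VINS and LINS, arXiv preprint, April 2024.
\bibitem{martinelli} A. Martinelli, Closed-form solution of visual-inertial structure from motion, \emph{Int. J. Computer Vision} 106 (2014).
\bibitem{evangelidis} G. Evangelidis and B. Micusik, Revisiting visual-inertial structure from motion for odometry and SLAM initialization, arXiv:2006.06017.
\bibitem{coop} A. Martinelli, Closed-form solution to cooperative visual-inertial structure from motion, arXiv:1802.08515.
\bibitem{duff} T. Duff, K. Kohn, A. Leykin and T. Pajdla, PL$_1$P: point-line minimal problems under partial visibility in three views, \emph{Proc. ECCV} (2020).
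\bibitem{laman} G. Laman, On graphs and rigidity of plane skeletal structures, \emph{J. Engineering Math.} 4 (1970). The theorem was first proved by H. Pollaczek-Geiringer in 1927.
\bibitem{graver} A proof of Graver's maximality conjecture, arXiv:2612.32313.
\bibitem{ly} L. Lov\'asz and Y. Yemini, On generic rigidity in the plane, \emph{SIAM J. Algebraic Discrete Methods} 3 (1982).
\bibitem{tanigawa} S. Tanigawa, Generic rigidity matroids with Dilworth truncations, arXiv:1010.5699.
\bibitem{connelly} R. Connelly, Generic global rigidity, \emph{Discrete Comput. Geom.} 33 (2005).
\bibitem{tanigawa2} S. Tanigawa, Sufficient conditions for the global rigidity of graphs, \emph{J. Combin. Theory Ser. B} 113 (2015).
\bibitem{lovasz} L. Lov\'asz, Flats in matroids and geometric graphs, in \emph{Combinatorial Surveys}, Academic Press, 1977.
\bibitem{whiteley} W. Whiteley, Some matroids from discrete applied geometry, \emph{Contemp. Math.} 197 (1996), Theorem 8.2.2.
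\bibitem{schrijver} A. Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}, Springer, 2003, Chapters 42, 44--46 and 48.
\end{thebibliography}

\end{document}
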